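# Multi-Step Dual Averaging in High Dimensions: Minimax Rates for Online Sparse Optimization and Noisy Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a one-pass stochastic gradient method can split a $p\times p$ matrix into an $s$-sparse part and a rank-$r$ part, under a general and possibly nonsmooth loss. Sedghi, Anandkumar and Jonckheere (2014) gave the squared error $O((s+r)\beta^2\log p/T+\max\{s+r,p\}/p^2)$ after $T$ samples, where $\beta\in[\sqrt p,p]$ measures the spectral norm of the noise. They conjectured that online methods cannot do better. We obtain
$$O\left(\frac{s\log(ep^2/s)+\kappa\log(ep^2/\kappa)}{T}+\frac{s}{p^2}\right),\qquad \kappa=\min\{r\beta^2,p^2\}.$$
For noise that is sub-exponential in every direction, the term in $\kappa$ becomes $rp$. We prove matching lower bounds, logarithms included, that hold even for batch estimators. We also show that the Lipschitz constant of the loss need only enter terms of order $T^{-4/3}$ and $T^{-2}$. For sparse vectors in $\mathbb R^d$, the leading term is the exact rate $s\log(ed/s)/T$, and the other terms depend on $d$ only through logarithms and the Euclidean Lipschitz constant.

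## 1 Introduction

A stochastic gradient method sees each sample once, and only through one gradient. A batch estimator may revisit the whole data set. For high-dimensional models with hidden structure, it is natural to ask whether the first kind of access costs any accuracy.

Sedghi, Anandkumar and Jonckheere [1] studied this question for sparse vectors and for sums of a sparse and a low rank matrix. The guarantee for their multi-step ADMM, REASON 2, falls short of the batch rate in two ways. It charges every nonzero entry for the spectral norm of a single noise matrix, and its approximation error can be $p$ times too large. They conjectured that their bounds cannot be improved online, and separately asked about the approximation error. We remove both losses.

**Theoretical implications:** Theorem 1 gives a method that stores $O(p^2)$ numbers and has the minimax noise term and the minimax approximation error. Like earlier nonsmooth methods, it also pays $G^2/T$, where $G$ is the Lipschitz constant. Theorem 2 moves $G$ out of the leading term. Theorem 3 gives the lower bounds. The bounds displayed in [1] suppress the terms involving $G$. We keep all terms, and use none of the proofs in [1].

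| Method | Setting | Leading terms of squared error |
|---|---|---|
| RADAR [3] | sparse, nonsmooth | $s(G_\infty^2+\sigma_\infty^2)\log d/T$ |
| Multistage mirror descent [4, 5] | sparse, smooth | $s\sigma_\infty^2\log d/T$ |
| This paper (tight) | sparse, nonsmooth | $\sigma^2s\log(ed/s)/T$ |
| REASON 2 [1] | decomposition, spectral noise bound | $\sigma^2(s+r)\beta^2\log p/T+\max\{s+r,p\}\alpha^2/p^2$ |
| This paper (tight) | decomposition, spectral noise bound | $\sigma^2[s\log(ep^2/s)+\kappa\log(ep^2/\kappa)]/T+s\alpha^2/p^2$ |
| This paper (tight) | decomposition, directional noise bound | $\sigma^2[s\log(ep^2/s)+rp]/T+s\alpha^2/p^2$ |

*Table 1. Rates at unit curvature and constant confidence. Here $\sigma$ is the scale of one noise entry, and $\sigma_\infty$, $G_\infty$ bound the $\ell_\infty$ norms of the noise and the gradient. For standard Gaussian noise, $\sigma_\infty^2\asymp\log d$.*

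**Related Work: Sparse Optimization:** Epochs with shrinking constraint sets were used for sparse recovery by Agarwal, Negahban and Wainwright [3]. Later methods [4–6] remove the Lipschitz term by assuming smoothness, and also treat a single low rank matrix. They measure noise by the dual norm of one sample, and lose a further logarithm. On the other hand, they allow state-dependent noise, and their lower-order terms depend better on the condition number than ours.

**Related Work: Matrix Decomposition:** The batch minimax rate for square loss and Gaussian noise is due to Agarwal, Negahban and Wainwright [2]. For that loss, a running mean already gives an online method. Our concern is general losses, for which no such summary is available.

**Related Work: Nonsmooth Optimization:** The stochastic cutting plane method of Marsden et al. [7] depends only logarithmically on $G$, but its noise term carries the ambient dimension. Loginov et al. [8] use deep cuts to exploit a Euclidean gradient bound on a smaller domain, such as an $\ell_1$ ball, with exact subgradients. Theirs is the closest work to the noiseless case of Theorem 2, for which we claim no novelty. Our contribution there is to keep the minimax noise term at the same time.

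**Overview of Proof Techniques:** (1) Each epoch restarts from a thresholded estimate, following [4] and the two-step estimator of [2]. (2) Within an epoch we run dual averaging [9] with a separate geometry for each component. Shifted entropies and log-determinants are known regularizers [10, 11]. We tune them so that the noise costs exactly its statistical complexity. (3) For Theorem 2, we smooth the potential with a Gaussian perturbation [12] and occasionally add a hinge penalty. The analysis draws on the Steiner point argument of [13], and on the use of curved surrogate losses to cancel second-order terms [14].

### 1.1 Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants.

## 2 Problem Formulation

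Let $\Omega\subseteq\mathbb R^{p\times p}$ be a known closed convex set. Suppose $M^*=S^*+L^*$ minimizes $\mathbb Ef(M,X)$ over $\Omega$, where $S^*$ has at most $s$ nonzero entries, $1\le s\le p^2$, and $L^*$ has rank at most $r\le p$. A query at $M\in\Omega$ consumes a fresh sample and returns a subgradient
$$\nabla f(M,X)=h(M)+E,\qquad \mathbb EE=0 .$$
The law of $E$ may depend on $M$. We are given $\bar M_1$ with $\|\bar M_1-M^*\|_F\le R$, and we measure
$$\mathrm{Err}=\|\hat S-S^*\|_F^2+\|\hat L-L^*\|_F^2 .$$

Sparse optimization is the case $r=0$. There, everything concerning the low rank part is deleted, $\alpha=\kappa=0$, and $p^2$ stands for an arbitrary dimension $d$.

## 3 Doubly Regularized Dual Averaging

### 3.1 Epoch-based Algorithm

Define $\mathrm{Split}(M)=(S,L)$, where $S$ keeps the $s$ entries of $M$ of largest magnitude and $L$ is a best rank-$r$ approximation of $M-S$.

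An epoch has a center $(\tilde S,\tilde L)$ and a radius $\rho$. Its variable is $u=(U,W)$, where $U=(U^+,U^-)$ is a pair of $p\times p$ matrices and $W$ is a symmetric $2p\times2p$ matrix with upper right block $W_{12}$. Let $\|u\|$ be the Euclidean norm, and put
$$\mathcal Tu=U^+-U^-+2W_{12},\qquad M(u)=\tilde S+\tilde L+\rho\,\mathcal Tu,\qquad [g,u]=\langle g,\mathcal Tu\rangle .$$
The feasible set $K$ is defined by $M(u)\in\Omega$ and
$$U\ge0,\quad \|U\|_1\le\sqrt{2s},\quad \|U\|_F\le1,\qquad W\succeq0,\quad \operatorname{tr}W\le\sqrt{2r},\quad \|W\|_F\le1 .$$

The regularizer is $\psi(u)=\psi_S(U)+\psi_L(W)$. With $\phi_a(t)=(t+a)\log(1+t/a)-t$, set
$$\psi_S=\frac1{\omega_S}\sum_j\phi_{a_S}(U_j),\qquad a_S=\frac{\sqrt{2s}}{p^2},\qquad \omega_S=\sqrt{2s}\log\Big(1+\frac{p^2}{2s}\Big).$$
The low rank part depends on which case of Assumption A2 below holds:
$$\text{(i)}\quad \psi_L=\frac1p\Big[\frac{\operatorname{tr}W}{a_L}-\log\det\Big(I+\frac W{a_L}\Big)\Big],\qquad a_L=\frac{\sqrt{2r}}p;$$
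$$\text{(ii)}\quad \psi_L=\frac{\operatorname{tr}\phi_{a_L}(W)}{\omega_L},\qquad a_L=\frac{\sqrt{2r}\beta^2}{p^2},\qquad \omega_L=\sqrt{2r}\log\Big(1+\frac{p^2}{2r\beta^2}\Big).$$

**Algorithm 1.** For each epoch $i=1,\dots,k_T$:

1. Set $(\tilde S,\tilde L)=\mathrm{Split}(\bar M_i)$, $\rho=\rho_i$ and $\Psi_1(u)=\psi(u)+\frac12\|u\|^2$.
2. For $k=1,\dots,N_i$, set
$$x_k=\arg\min_K\Psi_k,\qquad g_k=\eta_i\nabla f(M(x_k),X_k),\qquad \Psi_{k+1}(u)=\Psi_k(u)+[g_k,u-x_k].$$
3. Let $\bar M_{i+1}$ be the average of the matrices $M(x_k)$.

Return $(\hat S,\hat L)=\mathrm{Split}(\bar M_{k_T+1})$.

Only running sums are stored. When $\Omega=\mathbb R^{p\times p}$, the two blocks decouple, and one eigendecomposition reduces the $W$-update to a vector problem.

### 3.2 High-dimensional Guarantees

The assumptions are needed only for $M\in\Omega$, so they are local when $\Omega$ is a ball.

**Assumption A1: Curvature toward the optimum.** $\langle h(M),M-M^*\rangle\ge\gamma\|M-M^*\|_F^2$ for some $\gamma>0$.

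**Assumption A2: Gradient noise.** One of the following holds for all $q\ge2$.

- (i) *Directional bound:* $\|\langle E,V\rangle\|_{L^q}\le q\sigma\|V\|_F$ for every matrix $V$.
- (ii) *Spectral bound:* $\|E_{jl}\|_{L^q}\le q\sigma$ for all entries, and $\big\|\|E\|_2\big\|_{L^q}\le q\beta\sigma$, where $\sqrt p\le\beta\le p$.

**Assumption A3: Gradient growth.** $\|h(M)\|_F\le G+\Lambda\|M-M^*\|_F$.

**Assumption A4: Diffuse low rank part.** $\|L^*\|_\infty\le\alpha/p$.

The hypotheses of [1] imply these. Local strong convexity gives A1, their two noise conditions give A2(ii), and an $\ell_1$-Lipschitz constant $G_\infty$ gives A3 with $G=pG_\infty$ and $\Lambda=0$.

Define the effective dimension $D$ and a confidence scale $\nu$ by
$$\text{(i)}\quad D=s\log\frac{ep^2}s+rp,\qquad \nu=\sigma;$$
$$\text{(ii)}\quad D=s\log\frac{ep^2}s+\kappa\log\frac{ep^2}\kappa,\qquad \nu=\sigma\sqrt{s+\kappa},\qquad \kappa=\min\{r\beta^2,p^2\}.$$
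In both cases $\nu^2\le\sigma^2D$ and $D\ge s\log(ep^2/s)+rp$. Let $p_0=p$ in case (i) with $r\ge1$, and $p_0=1$ otherwise.

Fix a budget $T$, a confidence level $\delta\in(0,1/2)$ and an accuracy $\varepsilon>0$ with $\sqrt s\,\alpha/p\le\varepsilon\le R$. Put
$$\mathcal V=\sigma^2D+\nu^2\log\frac1\delta,\qquad \iota=10\log\frac{2pTR}{\delta\varepsilon}.$$
The notation $\tilde O$ hides powers of $\iota$. We take $k_T=\lfloor\log_2(R/\varepsilon)\rfloor+1$, $\rho_i=12\cdot2^{1-i}R$, $\delta_i=2^{i-k_T-2}\delta$, and
$$N_i=\Big\lceil C_2\Big(\frac{\sigma^2D+\nu^2\log(1/\delta_i)}{\gamma^2\rho_i^2}+p_0\iota^4+B_i\Big)\Big\rceil,\qquad \eta_i=\frac{C_1}{\gamma\rho_iN_i}.\tag{1}$$
Here $C_1$ is a large absolute constant, and $C_2$ is large in terms of $C_1$. For Algorithm 1, $B_i=(G+\Lambda\rho_i)^2/(\gamma\rho_i)^2$.

**Theorem 1.** *Assume A1–A4 and*
$$T\ge C\Big(\frac{\mathcal V+G^2}{\gamma^2\varepsilon^2}+\frac{\Lambda^2}{\gamma^2}\iota+p_0\iota^5\Big).$$
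*Then Algorithm 1 uses at most $T$ samples, and $\mathrm{Err}\le288\varepsilon^2$ with probability at least $1-\delta$.*

*In case (ii), A3 may be replaced by $\|h\|_\infty\le G_\infty$ and $\|h\|_2\le\beta G_\infty$, the latter being unnecessary if $r=0$. The statement then holds with $G^2=G_\infty^2D$ and $\Lambda=0$.*

The proof is in Appendices A–C. Solving for $\varepsilon$ gives, after $\tilde O(p_0+\Lambda^2/\gamma^2)$ samples,
$$\mathrm{Err}\le C\Big(\frac{\sigma^2D+\nu^2\log(1/\delta)+G^2}{\gamma^2T}+\frac{s\alpha^2}{p^2}\Big).$$

**Comparison with Sedghi et al.:** The cost of a nonzero entry falls from $\beta^2\log p\ge p\log p$ to $\log(ep^2/s)$. The cost of the low rank part never exceeds $p^2$, and in case (i) it does not involve $\beta$.

**Approximation Error:** The term $s\alpha^2/p^2$ equals the batch value in [2]. This answers the question raised in [1].

## 4 Extension to Steep Nonsmooth Losses

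Theorem 1 has the minimax order when $G^2\le\sigma^2D$. We now allow much larger $G$.

### 4.1 Epoch-based Algorithm with Soft Cuts

**Algorithm 2.** Run Algorithm 1 with the following inner loop. Let $m=\lceil8+N_i\eta_i\nu\rceil$ and $w=\sqrt D$. In round $k$:

1. Let $x_k$ be the average of $\arg\min_{u\in K}\{\Psi_k(u)+[Z,u]/w\}$ over $p^2N_i^3$ independent standard Gaussian matrices $Z$. This uses no data.
2. With probability $1-1/m$, make a *linear step*: define $g_k$ and $\Psi_{k+1}$ as in Algorithm 1.
3. Otherwise make a *cut*: draw $m$ fresh samples and set
$$g_k=\frac{\eta_i}{\sqrt{m\iota}}\sum_{j=1}^m\nabla f(M(x_k),X_{k,j}),\qquad \Psi_{k+1}(u)=\Psi_k(u)+\max\{0,[g_k,u-x_k]\}.$$

The epoch average is taken over the linear steps. In (1) we use
$$B_i=\iota^2\,\frac{(G+\Lambda\rho_i)\sqrt D}{\gamma\rho_i}\sqrt{1+\frac{\nu}{\gamma\rho_i}} .$$

The method makes one pass and solves polynomially many convex programs. It stores one matrix per cut, and is considerably more expensive than Algorithm 1.

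### 4.2 High-dimensional Guarantees

**Theorem 2.** *Assume A1–A4 and*
$$T\ge C\Big(\frac{\mathcal V}{\gamma^2\varepsilon^2}+\iota^3\,\frac{(G+\Lambda\varepsilon)\sqrt D}{\gamma\varepsilon}\sqrt{1+\frac\nu{\gamma\varepsilon}}+p_0\iota^5\Big).$$
*Then with probability at least $1-\delta$, Algorithm 2 uses at most $T$ samples and $\mathrm{Err}\le288\varepsilon^2$.*

The proof is in Appendices A, B and D. For $\Lambda=0$ and after $\tilde O(p_0)$ samples, the bound reads
$$\mathrm{Err}\le C\Big(\frac{\sigma^2D+\nu^2\log(1/\delta)}{\gamma^2T}+\frac{s\alpha^2}{p^2}\Big)+\tilde O\Big(\frac{(G^2\nu D)^{2/3}}{\gamma^2T^{4/3}}+\frac{G^2D}{\gamma^2T^2}\Big).\tag{2}$$
The last two terms are dominated once $T$ exceeds $(G/\sigma)^4$ by a polylogarithmic factor. This can happen with far fewer samples than unknowns.

**Theorem 3.**

*(a) Fix either case of A2. Suppose $T\ge\log(ep^2)$ and $r\sigma^2D\le\gamma^2\alpha^2T$. For every estimator with full access to $T$ samples, there is an instance of A1–A4, with $G=0$ and $\Lambda=\gamma$, on which with probability at least $c$,*
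$$\mathrm{Err}\ge c\Big(\frac{\sigma^2D}{\gamma^2T}+\frac{s\alpha^2}{p^2}\Big).$$

*(b) Suppose $s\le T\le p^2/16$. For every method making $T$ subgradient queries, there is a noiseless instance of A1–A4, with $\Lambda=\gamma$, on which $\mathrm{Err}\ge c\,sG^2/(\gamma^2T^2)$ with probability at least $c$.*

The proof is in Appendix E. Case (i) of part (a) is essentially the lower bound of [2].

**Optimal Guarantees:** At constant confidence, part (a) shows that the leading terms of (2) cannot be improved. Part (b) shows that the last term is sharp up to logarithms for sparse optimization. We do not know whether the $T^{-4/3}$ term is necessary.

#### 4.2.1 Guarantees for Statistical Models

The three models considered in [1] satisfy A2(i) with $G=0$. So Theorem 1 already gives each of them the effective dimension $s\log(ep^2/s)+rp$.

**1) Independent Noise Model:** Take $f=\frac12\|X-M\|_F^2$, where $X-M^*$ has independent centered sub-Gaussian entries. Then $\gamma=\Lambda=1$.

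**2) Linear Bayesian Network:** Take the same loss with $X=yy^\top$. Here $y$ is a linear image of independent standardized sub-Gaussian variables, with covariance $\Sigma=M^*$. The Hanson–Wright inequality [15] gives A2(i) with $\sigma=O(\|\Sigma\|_2)$. By contrast, $\|E\|_2\ge\|y\|^2-\|\Sigma\|_2$ is of order $p$ when $\Sigma$ has eigenvalues of order one. An analysis based on single-sample spectral norms therefore needs $\beta$ of order $p$, rather than the $\sqrt p$ stated in [1].

**3) Latent Gaussian Graphical Model:** Take $f=y^\top My-\log\det M$ on $\Omega=\{aI\preceq M\preceq bI\}$. The noise is $yy^\top-(M^*)^{-1}$, so $\sigma=O(1/a)$. Also $\gamma=b^{-2}$ and $\Lambda=a^{-2}$.

## 5 Proof Ideas and Discussion

1. The spikiness bound is used only in Split, and only on $2s$ entries. This is why the approximation error is $s\alpha^2/p^2$.
2. Noise is measured by a quadratic form that is fixed before the sample arrives. In case (i), the form averages over directions, so the large spectral norm of one sample does no harm.
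3. After Gaussian smoothing, a linear step lowers the potential by an amount controlled by the spread of the perturbed minimizers along the gradient. A hinge raises the potential in proportion to the same spread, and its noiseless part vanishes at the optimum. One cut can therefore pay for $m$ linear steps.

## 6 Conclusion

Under the assumptions of [1], online matrix decomposition has the same leading minimax error as batch decomposition, and no smoothness is required. Our algorithms take the problem parameters as input. It remains open to adapt to these parameters, to settle the $T^{-4/3}$ term, and to prove Theorem 2 at the computational cost of Algorithm 1.

## Appendix A: Proof of Theorems 1 and 2

Both theorems follow from a statement about one epoch.

**Proposition 1.** *Suppose $\|\tilde S-S^*\|_F\le\rho_i$ and $\|\tilde L-L^*\|_F\le\rho_i$ at the start of epoch $i$. For either algorithm, with conditional probability at least $1-\delta_i-CN_ie^{-\iota}$, the epoch uses at most $4N_i$ samples and $\|\bar M_{i+1}-M^*\|_F\le\rho_i/24$.*

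**Lemma 1.** *If $\|M-M^*\|_F\le t$ and $t\ge\sqrt s\,\alpha/p$, then $(S,L)=\mathrm{Split}(M)$ satisfies $\|S-S^*\|_F\le5t$ and $\|L-L^*\|_F\le12t$.*

*Proof.* Let $J$ be the union of the supports of $S$ and $S^*$, so $|J|\le2s$. Since $S$ is a best $s$-sparse approximation of $M$,
$$\|(M-S)_J\|_F\le\|(M-S^*)_J\|_F\le t+\sqrt{2s}\,\alpha/p\le\tfrac52t.$$
The triangle inequality gives the first claim. Since $L$ is a best rank-$r$ approximation, $\|L-L^*\|_F\le2\|M-S-L^*\|_F\le2(t+5t)$. ∎

*Proof of the theorems.* We have $k_T\le\iota$, $\rho_i\ge2^{k_T-i}\varepsilon$ and $\log(1/\delta_i)\le\log(1/\delta)+k_T-i+2$. So the terms of (1) proportional to $\rho_i^{-2}$ have a sum bounded by a constant times their value at $(\varepsilon,\delta)$. Each other term sums to at most $\iota$ times its value at $\varepsilon$. Hence $4\sum_iN_i\le T$.

Lemma 1 and Proposition 1 give $\|\bar M_i-M^*\|_F\le2^{1-i}R$ by induction, because $2^{1-i}R\ge\varepsilon$ for $i\le k_T$. In particular $\|\bar M_{k_T+1}-M^*\|_F\le\varepsilon$, and Lemma 1 bounds Err. The failure probability is at most $\delta/2+CTe^{-\iota}\le\delta$. ∎

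## Appendix B: Bounds within a Single Epoch

We drop the index $i$ from $N$, $\eta$ and $\rho$.

### B.1 Geometry

Let $\mathcal H(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix}$, so that $\langle g,2W_{12}\rangle=\langle\mathcal H(g),W\rangle$. Always $|[g,u]|\le2\|g\|_F\|u\|$. Points of $K$ have squared norm at most 2 and nonnegative inner products, so $K$ has diameter at most 2. For $u,u'\in K$,
$$|[g,u-u']|\le4\|g\|_F,\qquad \|[E,u-u']\|_{L^q}\le4q\nu.\tag{3}$$
In case (i), the second bound holds because $\|\mathcal T(u-u')\|_F\le4$. In case (ii), the sparse part of $[E,u]$ has $L^q$ norm at most $q\sigma\sqrt{2s}$. The low rank part is at most $\min\{\sqrt{2r}\|E\|_2,\sqrt2\|E\|_F\}$ in absolute value, so its $L^q$ norm is at most $q\sigma\sqrt{2\kappa}$.

There is a point $u^*\in K$ with $M(u^*)=M^*$. Take $U^\pm$ to be the positive and negative parts of $(S^*-\tilde S)/\rho$. Given a singular value decomposition $(L^*-\tilde L)/\rho=\sum_j\lambda_ja_jb_j^\top$, take $W=\frac12\sum_j\lambda_j(a_j;b_j)(a_j;b_j)^\top$. The constraints hold because these differences have at most $2s$ nonzero entries and rank at most $2r$, respectively.

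Put $h_k=\eta\,h(M(x_k))$ and $\Delta_k=[h_k,x_k-u^*]$. By A1 and A3,
$$\Delta_k\ge\frac{C_1}{N\rho^2}\|M(x_k)-M^*\|_F^2,\qquad \|h_k\|_F\le4\eta(G+\Lambda\rho).\tag{4}$$
Let $I$ be the set of linear steps. We will show that
$$|I|\ge N/2,\qquad \sum_{k\in I}\Delta_k\le C_3,\tag{5}$$
where $C_3\ge1$ does not depend on $C_1$, provided $C_2$ is large in terms of $C_1$. Jensen's inequality then gives the error bound of Proposition 1 with $C_1=1152\,C_3$.

### B.2 The cost of noise

Let $B_\psi$ be the Bregman divergence of $\psi$, and define
$$\mathrm{St}_u(g)=\max_{u'\in K}\big\{|[g,u'-u]|-B_\psi(u',u)\big\}\in[0,4\|g\|_F].$$
Call a random variable $Y\ge0$ *light* if $\mathbb E(Y-1/\iota)_+\le e^{-2\iota}$. Averages and mixtures of light variables are light.

**Lemma 2.**

*(a) $0\le\psi\le2$ on $K$.*

*(b) Let $\xi$ be a random matrix, not necessarily centered. Suppose it satisfies the bounds of A2 for $2\le q\le10\iota$, with $\sigma$ replaced by $\sigma'$, where $\sigma'^2D\le c_*/N$ for a small absolute constant $c_*$. Then for all $u,u'\in K$, we have $\mathbb E\,\mathrm{St}_u(\xi)\le1/N$, and both $\mathrm{St}_u(\xi)$ and $|[\xi,u-u']|$ are light.*

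*Proof.* (a) We have $0\le\phi_a(t)\le t\log(1+t/a)$ for $t\ge0$. If $v\ge0$, $\|v\|_1\le b$ and $\sum_jv_j^2\le1$, then Jensen's inequality and monotonicity give
$$\sum_jv_j\log\Big(1+\frac{v_j}a\Big)\le\|v\|_1\log\Big(1+\frac1{a\|v\|_1}\Big)\le b\log\Big(1+\frac1{ab}\Big).$$
Apply this to $U$ and, in case (ii), to the eigenvalues of $W$. In case (i), $0\le\psi_L\le\operatorname{tr}W/(pa_L)\le1$.

(b) *Step 1: deterministic bounds.* Maximize $-[g,u'-u]-B_\psi(u',u)$ over the whole domain of $\psi$. The problem separates into blocks, and each maximum is explicit.

With $y=(g,-g)$, the sparse block gives
$$\frac1{\omega_S}\sum_j(U_j+a_S)\big(e^{-\omega_Sy_j}-1+\omega_Sy_j\big)\le\omega_S\sum_j(U_j+a_S)y_j^2=:Q_S,$$
provided $\omega_S\|g\|_\infty\le1$.

Put $P=W+a_LI$ and $H=\mathcal H(g)$. In case (i), let $A=pP^{1/2}HP^{1/2}$. The low rank block gives
$$\frac1p\big[\operatorname{tr}A-\log\det(I+A)\big]\le\frac1p\|A\|_F^2=:Q_L,$$
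provided $pQ_L\le1/4$. Here we used $t-\log(1+t)\le t^2$ for $t\ge-1/2$.

In case (ii), it gives $\omega_L^{-1}[\operatorname{tr}e^{\log P-\omega_LH}-\operatorname{tr}P+\omega_L\operatorname{tr}PH]$. Provided $\omega_L\|g\|_2\le1$, the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ bounds this by
$$\omega_L\operatorname{tr}(PH^2)\le\omega_L\big(\sqrt{2r}\|g\|_2^2+2a_L\|g\|_F^2\big)=:Q_L.$$

All these bounds are even in $g$. So $\mathrm{St}_u(g)\le Q(g):=Q_S+Q_L$ whenever the provisos hold.

*Step 2: moments.* The variable $Q(\xi)$ is a nonnegative combination of squares of variables with $L^q$ norm at most $q\sigma'$.

- For $Q_S$, the variables are the entries of $\xi$. The total weight is at most $3\sqrt{2s}\,\omega_S$.
- In case (ii), they are the entries and $\|\xi\|_2/\beta$. The total weight is $3\sqrt{2r}\beta^2\omega_L$.
- In case (i), $Q_L=p\sum_{j,l}\lambda_j\lambda_l(z_j^\top\mathcal H(\xi)z_l)^2$, where $(\lambda_j,z_j)$ are the eigenpairs of $P$. Each $z_j^\top\mathcal H(\xi)z_l$ equals $\langle\xi,V\rangle$ for some $\|V\|_F\le1$. The total weight is $p(\operatorname{tr}P)^2\le18rp$.

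Each total is at most $CD$. Minkowski's inequality gives $\|Q(\xi)^{1/2}\|_{L^q}\le Cq\sigma'\sqrt D$.

*Step 3: tails.* Apply Markov's inequality with $q=10\iota$, and take a union bound. Outside an event of probability $e^{-6\iota}$,
$$\|\xi\|_\infty\le C\iota\sigma',\qquad Q(\xi)^{1/2}+|[\xi,u-u']|\le C\iota\sigma'\sqrt D,$$
and in case (ii) also $\|\xi\|_2\le C\iota\beta\sigma'$.

Now $\omega_S^2\le D\iota$, in case (ii) $\beta^2\omega_L^2\le D\iota$, and $\sigma'^2D\le c_*/(p_0\iota^4)$. So outside the exceptional event all provisos hold, $\mathrm{St}_u(\xi)\le Q(\xi)\le1/\iota$, and $|[\xi,u-u']|\le1/\iota$.

Both variables are always at most $4\|\xi\|_F$, whose $L^2$ norm is at most $8p\sigma'\le e^\iota$. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-2\iota}$ to their means. This proves lightness, and gives $\mathbb E\,\mathrm{St}_u(\xi)\le Cc_*/N+e^{-2\iota}\le1/N$. ∎

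### B.3 Martingale inequalities

Let $Y_1,\dots,Y_N$ be adapted, and let $\mathbb E_k$ denote expectation given the past.

**(M1)** Suppose $\mathbb E_kY_k=0$, the conditional $L^q$ norms are at most $qb$ for all $q\ge2$, and $N\ge\log(1/\delta_i)$. Then $\sum Y_k\le Cb\sqrt{N\log(1/\delta_i)}$ with probability at least $1-\delta_i$. This is Bernstein's inequality.

**(M2)** If $0\le Y_k\le z$, then with probability at least $1-2e^{-\iota}$,
$$\sum Y_k\le2\sum\mathbb E_kY_k+z\iota,\qquad \sum\mathbb E_kY_k\le2\sum Y_k+2z\iota .$$
This follows from the exponential Markov inequality, since $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$.

**(M3)** If each $Y_k$ is conditionally light, then $\sum Y_k\le2\sum\mathbb E_kY_k+2$ with probability at least $1-3e^{-\iota}$. To see this, apply (M2) to $\min\{Y_k,1/\iota\}$ and Markov's inequality to the sum of the excesses.

In a linear step write $g_k=h_k+\xi_k$. By (1), (3) and (M1), with probability at least $1-\delta_i$,
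$$\sum_{k\in I}[\xi_k,u^*-x_k]\le CC_1/\sqrt{C_2}\le1.\tag{6}$$
Also $\eta^2\sigma^2D\le C_1^2/(C_2N)$, so Lemma 2 applies whenever $\sigma'\le C\eta\sigma$.

## Appendix C: Proof of Proposition 1 for Algorithm 1

Here every step is linear. Optimality of $x_k$ gives, for $u\in K$,
$$\Psi_k(u)\ge\Psi_k(x_k)+B_\psi(u,x_k)+\tfrac12\|u-x_k\|^2.$$
Use the Bregman term against $\xi_k$ and the quadratic term against $h_k$. This yields
$$\min_K\Psi_{k+1}\ge\min_K\Psi_k-\mathrm{St}_{x_k}(\xi_k)-2\|h_k\|_F^2 .$$
We have $0\le\Psi_1\le3$ and $\min_K\Psi_{N+1}\le\Psi_{N+1}(u^*)$. Summing over $k$ gives
$$\sum_k\Delta_k\le3+\sum_k[\xi_k,u^*-x_k]+\sum_k\mathrm{St}_{x_k}(\xi_k)+2\sum_k\|h_k\|_F^2.$$
The first sum is at most 1 by (6). The second is at most 4 by Lemma 2 and (M3). The last term is at most $32C_1^2/C_2\le1$ by (4). This proves (5).

For the last assertion of Theorem 1, bound the decrease of the minimum by $\mathrm{St}_{x_k}(g_k)$ instead. Lemma 2 applies to $g_k$ itself, with $\sigma'=\eta(\sigma+G_\infty)$. ∎

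## Appendix D: Proof of Proposition 1 for Algorithm 2

### D.1 The smoothed potential

For a continuous function $\Psi$ on $K$, define
$$\Phi(\Psi)=\mathbb E_Z\min_{u\in K}\{\Psi(u)+[Z,u]/w\}.$$
This functional is monotone and concave, it commutes with adding constants, and $\Phi(\Psi)\le\Psi(u^*)$.

For any $t\ge0$ and $u\in K$,
$$|[Z,u]|\le t\sqrt{2s}+\|(|Z|-t)_+\|_F+\sqrt{2r}\|Z\|_2.$$
Take $t^2=2\log(p^2/s)$, and use $\mathbb E(|Z_{11}|-t)_+^2\le e^{-t^2/2}$ and $\mathbb E\|Z\|_2\le2\sqrt p$. The right side then has mean at most $5\sqrt D$. Hence
$$\Phi(\Psi_1)\ge-5.\tag{7}$$

Now let $\Psi$ be strictly convex. Write $u_Z$ for the minimizer in the definition of $\Phi$, and put $\mu=\mathbb E_Zu_Z\in K$ and $\ell_g(u)=[g,u-\mu]$. Define
$$\mathrm{Drop}(g)=\Phi(\Psi)-\Phi(\Psi+\ell_g),\qquad \mathrm{Rise}(g)=\Phi(\Psi+(\ell_g)_+)-\Phi(\Psi).$$
By (3), $0\le\mathrm{Rise}(g)\le4\|g\|_F$.

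**Lemma 3.** *Let $a=w\|g\|_F$ and $t>0$. If $\max\{1,t\}\,a\iota\le1/8$, then*
$$\mathrm{Drop}(g)\le\frac{16a\iota}{t}\,\mathrm{Rise}(tg)+2e^{-\iota}.$$

*Proof.* Assume $g\neq0$. Put
$$\varphi(Z)=\min_{u\in K}\{\Psi(u)+[Z,u-\mu]/w\},\qquad Y(Z)=\ell_g(u_Z).$$
Then $\mathbb E\varphi=\Phi(\Psi)$, $\mathbb EY=0$ and $|Y|\le1$. The function $\theta\mapsto\varphi(Z+\theta wg)$ is concave. Since the minimizer is unique, its derivative is $Y(Z+\theta wg)$.

Let $\zeta=\langle Z,g\rangle/\|g\|_F$, a standard normal variable. The law of $Z+\theta wg$ has density $e^{\theta a\zeta-\theta^2a^2/2}$ with respect to the law of $Z$. Therefore
$$\mathrm{Drop}(g)=-\int_0^1\mathbb E\big[Y(Z)\big(e^{\theta a\zeta-\theta^2a^2/2}-1\big)\big]\,d\theta .$$
On $\{|\zeta|\le\iota\}$, the factor in parentheses is at most $4a\iota$ in absolute value. By Cauchy–Schwarz, the complement contributes at most $[2(e^{a^2}-1)e^{-\iota^2/2}]^{1/2}\le e^{-\iota}$. Since $\mathbb E|Y|=2\,\mathbb EY_+$,
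$$\mathrm{Drop}(g)\le8a\iota\,\mathbb EY_++e^{-\iota}.\tag{8}$$

The hinge $(\ell_{tg})_+$ dominates both $0$ and $t\ell_g$. So for each $Z$, adding it raises the minimum by at least
$$\big(\varphi(Z+twg)-\varphi(Z)\big)_+\ge t\,Y(Z+twg)_+,$$
where the inequality is concavity. Change measure again. The density is at least $1/2$ on $\{\zeta\ge-\iota\}$, so
$$\mathrm{Rise}(tg)\ge t\,\mathbb E\big[Y_+e^{ta\zeta-t^2a^2/2}\big]\ge\frac t2\big(\mathbb EY_+-e^{-\iota}\big).$$
Substituting into (8) proves the lemma. ∎

### D.2 One round

A subscript $k$ on $\mu$, Drop and Rise refers to $\Psi=\Psi_k$, and $u_{k,Z}$ is the corresponding minimizer.

Put $t=\sqrt{m/\iota}$. In a cut, write $g_k=th_k+\xi_k$. For i.i.d. centered $p\times p$ matrices, symmetrization, the matrix Rademacher bound [16] and Minkowski's inequality give
$$\Big\|\big\|\textstyle\sum_{j\le m}E_j\big\|_2\Big\|_{L^q}\le C\sqrt{m(q+\log p)}\;\big\|\|E_1\|_2\big\|_{L^q}\qquad(q\ge2).$$
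The same holds for scalars. So in both kinds of round, $2\xi_k$ satisfies the hypothesis of Lemma 2 with $\sigma'=C\eta\sigma$.

Hoeffding's inequality in Hilbert space [17] gives $\|x_k-\mu_k\|\le\sqrt{8\iota/(p^2N^3)}$, and Markov's inequality gives $\|g_k\|_F\le2p$. Both hold for all $k$ outside an event of probability $3Ne^{-\iota}$. Then $|[g_k,x_k-\mu_k]|\le1/N$. So centering the new term at $\mu_k$ instead of $x_k$ changes $\Phi(\Psi_{k+1})$ by at most $1/N$.

Define
$$A_k=\mathbb E_Z\mathrm{St}_{u_{k,Z}}(2\xi_k),\qquad A_k'=\mathbb E_Z\big|[\xi_k,u_{k,Z}-\mu_k]\big|,\qquad P_k=\mathrm{Rise}_k(2th_k).$$
Since $\Psi_k-\psi$ is convex, the perturbed objective at $u$ exceeds its minimum by at least $B_\psi(u,u_{k,Z})$. Using also $\mathbb E_Z\ell_{2\xi_k}(u_{k,Z})=0$, we obtain
$$\Phi(\Psi_k+\ell_{2\xi_k})\ge\Phi(\Psi_k)-A_k,\qquad \Phi(\Psi_k-|\ell_{2\xi_k}|)\ge\Phi(\Psi_k)-A_k-2A_k'.$$

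In a linear step, $\ell_{g_k}=\frac12\ell_{2h_k}+\frac12\ell_{2\xi_k}$. In a cut, $(\ell_{g_k})_+\ge\frac12(\ell_{2th_k})_+-\frac12|\ell_{2\xi_k}|$. Concavity and monotonicity of $\Phi$ give
$$\Phi(\Psi_{k+1})-\Phi(\Psi_k)\ge-\frac1N-\frac{A_k}2+\begin{cases}-\frac12\mathrm{Drop}_k(2h_k),&k\in I,\\[2pt] \frac12P_k-A_k',&k\notin I.\end{cases}\tag{9}$$

### D.3 Summing over the epoch

Let $a_k=2w\|h_k\|_F$. We have $m\le C_1(1+\nu/(\gamma\rho))$. So (4) and the choice of $B_i$ give
$$a_k\sqrt m\,\iota^2\le8C_1^{3/2}/C_2\le1/32.$$
Hence $P_k\le1/\iota$, and Lemma 3 yields $\mathrm{Drop}_k(2h_k)\le P_k/(2m)+2e^{-\iota}$.

The value $P_k$ is determined before the coin of round $k$ is tossed. Apply (M2) to $P_k\mathbf 1\{k\notin I\}$, whose conditional mean is $P_k/m$. This gives
$$\sum_{k\in I}\mathrm{Drop}_k(2h_k)\le\sum_{k\notin I}P_k+2.\tag{10}$$

Lemma 2 and (M3) give $\sum_kA_k\le4$. In a cut, both $A_k'$ and $|[\xi_k,u^*-x_k]|$ are light, and by (3) they have mean at most $8\eta\nu$. A cut has probability $1/m$, and $N\eta\nu\le m$. So (M3) gives
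$$\sum_{k\notin I}A_k'\le18,\qquad \sum_{k\notin I}\big|[\xi_k,u^*-x_k]\big|\le18.\tag{11}$$
Summing (9) and using (7), (10) and (11), we get $\Phi(\Psi_{N+1})\ge-27$.

Since $\Delta_k\ge0$, the value of each hinge at $u^*$ is at most $|[\xi_k,u^*-x_k]|$. By (6) and (11),
$$\Phi(\Psi_{N+1})\le\Psi_{N+1}(u^*)\le3-\sum_{k\in I}\Delta_k+1+18.$$
Thus $\sum_{k\in I}\Delta_k\le49$.

Finally, (M2) bounds the number of cuts by $2N/m+\iota\le N/2$, which proves (5). Since $N\ge C_2(\nu^2/(\gamma\rho)^2+\iota^4)$, we have $m\iota\le N$. So the epoch uses at most $N+m(2N/m+\iota)\le4N$ samples. ∎

## Appendix E: Proof of Theorem 3

### E.1 Part (a)

Take $f(M,X)=\frac\gamma2\|M-X\|_F^2$ on $\Omega=\mathbb R^{p\times p}$, so $M^*=\mathbb EX$ and A1 and A3 hold. It suffices to obtain each summand of the bound separately.

Let $V_1,\dots,V_n$ be orthonormal matrices, let $1\le k\le n$, and let $b>0$. The sparse Varshamov–Gilbert lemma [18] gives a family $\mathcal W\subseteq\{0,1\}^n$ that contains $0$ and has the following properties. Each member has at most $k$ ones, the pairwise Hamming distances are at least $ck$, and $\log|\mathcal W|\ge ck\log(en/k)$.

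For $v\in\mathcal W$ and a small constant $c_0$, let
$$X=\frac{c_0b}\gamma\sum_j\zeta_jV_j,\qquad \theta^2=\frac{c_0\log(en/k)}T,$$
where the $\zeta_j$ are independent signs with means $\theta v_j$. The Kullback–Leibler divergence of $T$ samples from the law for $v=0$ is at most $Tk\theta^2$, a small multiple of $\log|\mathcal W|$. Fano's inequality, or the two-point bound if $|\mathcal W|=2$ [19, Theorems 2.5 and 2.2], gives squared error at least
$$c\,b^2k\log(en/k)/(\gamma^2T)\tag{12}$$
with constant probability. We make three choices of the $V_j$.

*Sparse part.* Use the $n=p^2$ coordinate matrices, with $k=s$, $b=\sigma$ and $L^*=0$. Hoeffding's inequality gives A2(i). A matrix with independent bounded centered entries has spectral norm $O(\sqrt p)$ with sub-Gaussian tails [15], which gives A2(ii).

*Low rank part, case (i).* Partition the rows into $r$ groups $J$, each of size at least $p/(2r)$. Use the matrices $\mathbf 1_Je_l^\top/\sqrt{|J|}$, with $n=k=rp$, $b=\sigma$ and $S^*=0$. Hoeffding's inequality again gives A2(i). Each mean has rank at most $r$, and entries at most $c_0\sigma\theta\sqrt{2r/p}/\gamma\le\alpha/p$.

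*Low rank part, case (ii).* Let $z_1,\dots,z_p$ be the orthonormal Hartley basis, $z_j(l)=(\cos+\sin)(2\pi jl/p)/\sqrt p$. Use $V_j=z_jz_j^\top$, with $n=\lfloor p^2/\beta^2\rfloor$, $k=\min\{r,n\}$, $b=\beta\sigma$ and $S^*=0$.

Then $\|E\|_2\le2c_0\beta\sigma$. At each position, the squared entries of the $V_j$ sum to at most $4n/p^2\le4/\beta^2$, so Hoeffding's inequality gives the entrywise bound of A2(ii). Also $\beta^2k\log(en/k)\asymp\kappa\log(ep^2/\kappa)$, so (12) is the required term. Each mean has rank at most $r$ and entries at most $2c_0\beta\sigma\theta k/(\gamma p)$ in absolute value. This is at most $\alpha/p$ because $r\sigma^2D\le\gamma^2\alpha^2T$.

For the approximation error, let $A$ equal $\alpha/p$ on a rectangle containing between $s/2$ and $s$ entries, and zero elsewhere. The decompositions $(A,0)$ and $(0,A)$ generate the same data, and their squared distance is at least $s\alpha^2/p^2$. ∎

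### E.2 Part (b)

Label $n=16T$ entries of the matrix by $[n]$, and put $a=G/(2\gamma n)$. For a uniformly random set $J\subseteq[n]$ of size $s$, let
$$F_J(M)=\frac\gamma2\|M\|_F^2-\gamma a\sum_{j\le n}M_j+\frac G2\max_{j\in[n]\setminus J}(M_j)_+ .$$
This function is $\gamma$-strongly convex. Its minimizer is $S^*=a\mathbf 1_J$, because $\gamma a(n-s)\le G/2$. It satisfies A3 with $\Lambda=\gamma$, and we take $L^*=0$.

To answer a query, scan its labeled entries in decreasing order, breaking ties by index, until reaching an index outside $J$. This determines a subgradient. Reveal to the algorithm the membership of every scanned index.

Each query reveals at most one new non-member. By exchangeability, the newly revealed membership bits appear in uniformly random order. So the expected number of members revealed is at most $s(T+1)/(n-s+1)\le2s/15$.

At the end, $n'\ge14s$ indices are unrevealed, and the remaining $s'$ members are uniformly distributed among them. The total posterior variance of $S^*$ is $a^2s'(1-s'/n')$, whose mean is at least $a^2s/2$. Projecting the estimate onto the ball of radius $a\sqrt s$ cannot increase its error, and bounds the squared error by $4a^2s$. Hence $\mathrm{Err}\ge a^2s/4$ with probability at least $1/16$. ∎

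## References

1. H. Sedghi, A. Anandkumar, E. Jonckheere. Multi-step stochastic ADMM in high dimensions: applications to sparse optimization and noisy matrix decomposition. arXiv, 2014.
2. A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40, 2012.
3. A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421.
4. A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
5. S. Ilandarideva, Y. Bekri, A. Juditsky, V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882.
6. S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
7. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
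8. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
9. Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.
10. U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
11. K. Moridomi, K. Hatano, E. Takimoto. Online linear optimization with the log-determinant regularizer. arXiv:1710.10002.
12. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
13. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
14. T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. NIPS, 2016.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
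17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
18. P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
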